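# The minimax complexity of deterministic relative-error splitting for the sum of two maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the dimension-free worst-case complexity of deterministic splitting methods for $0\in G^*A(Gz)+B(z)$, where $A$ and $B$ are maximal monotone and their proximal subproblems are solved with relative tolerance $\sigma\in[0,1)$. Suppose that $\|G\|\le L$ and that the starting point is within distance $R$ of a primal-dual solution. After $n$ parallel rounds, each with one subproblem per operator, the smallest Euclidean residual that can be guaranteed is exactly $2LR/(\theta n)$, where $\theta=(1-\sigma^2)/(1+\sigma\sqrt{2-\sigma^2})$. A sequential method achieves this residual with $n+1$ subproblems instead of $2n$, and no method achieves it with fewer than $n$. More generally, for every prescribed order of the operators and list of tolerances, the optimal residual lies between $2LR/(\tau^*+1)$ and $2LR/\tau^*$, where $\tau^*$ is the value of an explicit convex program. The lower bounds allow arbitrary adaptive stepsizes, inertia and memory. The upper bounds assume that the inexact solutions lie in the graphs of the operators. For a common tolerance, they extend to $\varepsilon$-enlargements with ergodic outputs.

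**Keywords.** splitting algorithms; relative error; maximal monotone operators; oracle complexity; lower bounds.

**AMS Classification:** 47H05, 90C25, 90C60.

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be real Hilbert spaces, $A:\mathcal Y\rightrightarrows\mathcal Y$ and $B:\mathcal X\rightrightarrows\mathcal X$ maximal monotone operators, and $G:\mathcal X\to\mathcal Y$ a bounded linear operator. This paper studies the cost of finding $z$ such that
$$0\in G^*A(Gz)+B(z).\tag{1}$$
When $A$ and $B$ are subdifferentials, (1) is the optimality condition of a composite convex program. An approximate solution consists of pairs $(x,b)$ and $(y,a)$ with $b\in B(x)$ and $a\in A(y)$. Its quality is measured by the *residual*
$$\operatorname{res}:=\big(\|b+G^*a\|^2+\|y-Gx\|^2\big)^{1/2}.\tag{2}$$

*Splitting methods*, such as the Peaceman–Rachford and Douglas–Rachford methods [14], access $A$ and $B$ through separate proximal subproblems. The *projective splitting* family [1, 6, 7, 10] adds much freedom. Stepsizes may vary, subproblems may be solved within a relative error, and the operators may be processed in parallel or one after the other. Inertial steps were introduced in [2] for the parallel case.

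Machado [15] combined inertia with sequential processing and the relative-error criterion of Solodov and Svaiter [20]. That work gives $\mathcal O(1/\sqrt k)$ pointwise and $\mathcal O(1/k)$ ergodic rates. Its experiments favor sequential processing, but its bounds do not explain why. This leaves three questions. What is the best guarantee possible with all this freedom? How much does sequential processing gain? How much does the relative error cost?

We answer these questions for deterministic methods. Let $\|G\|\le L$, let the initial distance to the primal-dual solutions be at most $R$, and call each subproblem a *call*. For a tolerance $\sigma\in[0,1)$, put
$$\theta=\frac{1-\sigma^2}{1+\bar\sigma},\qquad \bar\sigma=\sqrt{1-(1-\sigma^2)^2}.\tag{3}$$
We prove the following in Theorems 4 and 5.

- The optimal worst-case residual after $n$ parallel rounds is exactly $2LR/(\theta n)$. The relative error therefore costs the factor $1/\theta$, which grows like $2/(1-\sigma^2)$ as $\sigma\to1$.
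- A sequential method obtains the same residual from $n+1$ calls in total. It thus needs about half the calls of the best parallel method, and a second processor saves at most one round.
- With $N$ calls to one operator, the optimal residual is exactly $LR/(\theta N)$ as soon as $N+1$ calls to the other are allowed. Further calls to the other operator do not improve it.
- For every prescribed sequence of operators and tolerances, the optimal residual is $2LR/\tau$ for some $\tau\in[\tau^*,\tau^*+1]$. Here $\tau^*$ is the largest total ascent of a closed path in $[-1,1]$ whose steps are limited by the tolerances.

The order $\mathcal O(1/k)$ is known from Halpern's iteration [8, 11, 13] and its splitting versions; see [21], and [22] for summable errors. Park and Ryu [19] proved that this iteration is exactly optimal among deterministic methods that evaluate one nonexpansive map. Their theorem does not settle the complexity of splitting, where a method sees each resolvent separately and chooses its stepsizes. Indeed, for $G=I$ and $N$ exact calls to each operator, the estimate of [11, 13] for the Peaceman–Rachford map gives the residual $2R/N$, whereas our method gives $2R/(2N-1)$. Separate access to two projection oracles is considered in [23].

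Relative errors in anchored methods for a single inclusion are treated by Jiang and Yoon [9], who extend [12]. Our parallel algorithm is of that type. To our knowledge, the sequential algorithm, the optimal dependence on $\sigma$ and the matching lower bounds for splitting are new.

The sequential algorithm separates the two halves of the affine function used in projective splitting and gives each its own cumulative weight. The difference of the weights appears in the Hessian of a quadratic potential, and the tolerance limits how far one call can move it. We also use known devices: dual averaging [17], querying an oracle at running averages [5], and a lifting of $G$ [18]. The lower bound uses a resisting oracle [16] and generalizes the signed cyclic shift of [19].

Some restrictions should be noted. Our algorithms need the bound $L$, and we estimate only their residuals. The hard instances have dimension proportional to the number of rounds, and we do not claim the lower bounds for subdifferentials. The maximum of the two norms in (2), used in [15], differs from (2) by a factor of at most $\sqrt2$.

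Section 2 fixes the model. Section 3 presents the algorithms, and Section 4 proves the lower bound. Section 5 combines them to obtain the minimax complexity. Section 6 treats $\varepsilon$-enlargements.

## 2 Mathematical preliminaries

### 2.1 Notation and basic results

For a maximal monotone operator $T$ with graph $\operatorname{Gr}(T)$ and $\varepsilon\ge0$, the *$\varepsilon$-enlargement* [3] is
$$T^\varepsilon(x)=\{v:\langle x-x',v-v'\rangle\ge-\varepsilon\ \text{ for all }(x',v')\in\operatorname{Gr}(T)\}.$$
Product spaces carry the usual Hilbert norm. We assume that the closed convex *extended solution set*
$$S_e=\{(z,w)\in\mathcal X\times\mathcal Y:-G^*w\in B(z),\ w\in A(Gz)\}$$
is nonempty. The starting point is $p^0=(z^0,w^0)$, and $d_0$ is its distance to $S_e$.

To pairs $(x,b)$ and $(y,a)$ we associate the *cuts*
$$\varphi^B_{x,b}(z,w)=\langle z-x,b+G^*w\rangle,\qquad \varphi^A_{y,a}(z,w)=\langle Gz-y,a-w\rangle.$$
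If $b\in B^\varepsilon(x)$, then $\varphi^B_{x,b}\le\varepsilon$ on $S_e$, and likewise for $A$. The terms $\pm\langle Gz,w\rangle$ cancel in the sum of the two cuts. This sum is the affine separator of [1, 6], and the norm of its gradient $(b+G^*a,\,y-Gx)$ is the residual (2).

**Lemma 1.** *Let $\tau>0$, and let $\varphi$ be affine on $\mathcal X\times\mathcal Y$ and nonpositive on $S_e$. If $\frac12\|p-p^0\|^2+\tau\varphi(p)\ge0$ for all $p$, then $\|\nabla\varphi\|\le2d_0/\tau$.*

*Proof.* Taking $p=p^0-\tau\nabla\varphi$ gives $\frac\tau2\|\nabla\varphi\|^2\le\varphi(p^0)$. Since $\varphi\le0$ on $S_e$, we also have $\varphi(p^0)\le d_0\|\nabla\varphi\|$. □

### 2.2 Relative-error splitting methods

**Definition 1.** A *call* to $T\in\{A,B\}$ specifies a tolerance $\sigma\in[0,1)$, a stepsize $\lambda>0$ and a reference pair $(x^\circ,v^\circ)$. An *admissible reply* is any $(x,v,\varepsilon)$ with $\varepsilon\ge0$, $v\in T^\varepsilon(x)$ and
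$$\|\lambda(v-v^\circ)+x-x^\circ\|^2+2\lambda\varepsilon\le\sigma^2\big(\|x-x^\circ\|^2+\|\lambda(v-v^\circ)\|^2\big).\tag{4}$$

This is the criterion of [20] for the operator $T-v^\circ$. Both subproblems of [15, Algorithm 2] are calls in this sense. The exact resolvent always provides an admissible reply.

Put $c=1-\sigma^2$ and $\kappa=\sigma/\sqrt{2-\sigma^2}$. Direct calculation gives
$$c=\frac{1-\kappa^2}{1+\kappa^2}=\frac{2\theta}{1+\theta^2},\qquad \bar\sigma=\frac{2\kappa}{1+\kappa^2},\qquad \theta=\frac{1-\kappa}{1+\kappa}=\frac{1-\bar\sigma}{c}.\tag{5}$$
With $e=x^\circ-x$ and $f=\lambda(v-v^\circ)$, inequality (4) is equivalent to each of
$$(1+c)\|f-e\|^2+4\lambda\varepsilon\le(1-c)\|f+e\|^2,\qquad \langle e,f\rangle-\lambda\varepsilon\ge\tfrac c2\big(\|e\|^2+\|f\|^2\big).\tag{6}$$
It implies $\|f-e\|\le\kappa\|f+e\|$, and is equivalent to this when $\varepsilon=0$. Until Section 6, all replies have $\varepsilon=0$.

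**Definition 2.** A *method* is a deterministic rule that knows $\mathcal X,\mathcal Y,G,p^0$ and numbers $L,R>0$, and proceeds in *rounds*. In each round it makes at most one call to each operator, with inputs that depend arbitrarily on the earlier rounds. It finally outputs $(x,b)\in\operatorname{Gr}(B)$ and $(y,a)\in\operatorname{Gr}(A)$. It is *sequential* if no round has two calls.

The *worst-case residual* of a method is the supremum of (2) over all problems with $\|G\|\le L$ and $d_0\le R$, and over all admissible replies. The *minimax residual* of a class of methods is the infimum of their worst-case residuals. Restrictions on the calls are understood to hold for every sequence of replies.

Replacing $G$, $B$, $A$ by $G/L$, $B/L$, $A(L\,\cdot)$ preserves $S_e$ and divides the residual by $L$. A call with stepsize $\lambda$ to the new operators is a call to $B$ with stepsize $\lambda/L$, or to $A$ with stepsize $\lambda L$, with the same tolerance. **We therefore take $L=1$ in the algorithms and proofs.**

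### 2.3 An averaging procedure

For each operator, our algorithms store a *clock* $\tau$, initially zero, and a *current pair* $P$, which is irrelevant while $\tau=0$.

**Procedure 1.** Input: an operator $T$, a tolerance $\sigma$, a weight $h>0$ and a target pair $P^\circ$.

1. Call $T$ with tolerance $\sigma$, stepsize $1$ and reference pair $(\tau P+hP^\circ)/(\tau+h)$. Let $P^+$ be the pair received.
2. Define $\hat P$ by
$$(\tau+h)P^+=\tau P+h\hat P.\tag{7}$$
3. Replace $(\tau,P)$ by $(\tau+h,P^+)$ and return $\hat P$.

The returned pairs need not belong to $\operatorname{Gr}(T)$, but their weighted average, the current pair, does.

**Lemma 2.**

(i) *The pair $\hat P$ satisfies (4) with $\lambda=1$, $\varepsilon=0$ and reference pair $P^\circ$.*

(ii) *Suppose successive applications to $T$, with weights $h_i$, return $(\hat x_i,\hat v_i)$ and end with clock $\tau$ and current pair $(x,v)$. Then, for all $(u,u')$,*
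$$\sum_i h_i\langle u-\hat x_i,\hat v_i-u'\rangle\le\tau\langle u-x,v-u'\rangle.$$

*Proof.* The difference $\hat P-P^\circ$ is $(\tau+h)/h$ times the difference between $P^+$ and the reference pair of the call. Hence (i) follows by homogeneity.

For (ii), let $q(x,v)=\langle u-x,v-u'\rangle$. Consider one application, and write $P^+-P=(\Delta x,\Delta v)$. Expanding with (7) gives
$$\tau q(P)+hq(\hat P)=(\tau+h)q(P^+)-\frac{\tau(\tau+h)}h\langle\Delta x,\Delta v\rangle.$$
Either $\tau=0$, or $\langle\Delta x,\Delta v\rangle\ge0$ by monotonicity. Summing over the applications proves (ii). □

## 3 Two splitting algorithms

### 3.1 A sequential algorithm

A *schedule* is a list $(T_j,\sigma_j)$, $j=1,\dots,n$, of operators $T_j\in\{A,B\}$ and tolerances, in which both operators occur. Put $c_j=1-\sigma_j^2$. Let $\chi_j=1$ if $T_j=B$, and $\chi_j=-1$ if $T_j=A$.

A *path* with $k\le n$ steps is a sequence $\delta_0=0,\delta_1,\dots,\delta_k$ in $[-1,1]$ such that
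$$0\le h_j:=\chi_j(\delta_j-\delta_{j-1})\le c_j(1-\delta_{j-1}\delta_j),\qquad j=1,\dots,k.\tag{8}$$
Its ascent is $\tau^B=\sum_{T_j=B}h_j$ and its descent is $\tau^A=\sum_{T_j=A}h_j$. Thus $\delta_k=\tau^B-\tau^A$. The path is *closed* if $k=n$ and $\delta_n=0$. We define
$$\tau^*:=\text{the largest ascent of a closed path}.\tag{9}$$

If all tolerances equal $\sigma$ and the operators alternate, then (5) shows that
$$\delta_j=\chi_j\theta\quad(1\le j<n),\qquad\delta_n=0\tag{10}$$
is a closed path. Its ascent is $(n-1)\theta$.

Following the idea of [18], let $\mathcal Z=\mathcal X\times\mathcal Y$ and define linear isometries into $\mathcal Z$ by
$$J_Xu=(u,0),\qquad J_Yv=\big(G^*v,(I-GG^*)^{1/2}v\big).$$
They satisfy $J_Y^*J_X=G$.

**Algorithm 1.** Take a closed path with ascent $\tau>0$, and set $(\zeta_0,\omega_0)=(J_Xz^0,J_Yw^0)$. For $j=1,\dots,n$, leave all variables unchanged if $h_j=0$. Otherwise perform the following steps, using Procedure 1 with tolerance $\sigma_j$ and weight $h_j$.

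1. If $T_j=B$, obtain $(\hat x,\hat b)$ from the target $(J_X^*\zeta_{j-1},-J_X^*\omega_{j-1})$, and set
$$r=\hat x+\hat b-J_X^*(\zeta_{j-1}-\omega_{j-1}),\qquad e=\zeta_{j-1}-J_X\hat x,\qquad f=e+J_Xr.$$
2. If $T_j=A$, obtain $(\hat y,\hat a)$ from the target $(J_Y^*\zeta_{j-1},J_Y^*\omega_{j-1})$, and set
$$r=\hat y+\hat a-J_Y^*(\zeta_{j-1}+\omega_{j-1}),\qquad f=J_Y\hat a-\omega_{j-1},\qquad e=f-J_Yr.$$
3. Define $(\zeta_j,\omega_j)$ by the two equations
$$\zeta_j\pm\chi_j\omega_j=\zeta_{j-1}\pm\chi_j\omega_{j-1}-\frac{h_j(f\pm e)}{1\pm\chi_j\delta_j}.\tag{11}$$

Output the current pairs $(x,b)$ and $(y,a)$.

**Remark 1.**

(i) We have $1+\chi_j\delta_j\ge h_j>0$. If $1-\chi_j\delta_j=0$, then (8) forces $\sigma_j=0$, so $r=0$ and $f=e$. The corresponding quotient in (11) is then taken to be zero.

(ii) The square root is never computed. Every vector of $\mathcal Z$ that occurs has the form $J_Xu+J_Yv$ and is stored as $(u,v)$. Its images under $J_X^*$ and $J_Y^*$ are $u+G^*v$ and $Gu+v$. Each call thus needs at most two products with $G$ or $G^*$, and a fixed number of vectors is stored.

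(iii) The algorithm does not use $R$. For the path (10), its first $n-1$ calls do not depend on $n$.

Let $\varphi_j$ be the cut $\varphi^B_{\hat x,\hat b}$ or $\varphi^A_{\hat y,\hat a}$ of iteration $j$, with $\varphi_j=0$ if $h_j=0$. Define
$$\Psi_j(z,w)=\tfrac12\|J_Xz-\zeta_j\|^2+\tfrac12\|J_Yw-\omega_j\|^2+\delta_j\langle J_Xz-\zeta_j,J_Yw-\omega_j\rangle.$$
Then $\Psi_j\ge0$ and $\Psi_0(p)=\frac12\|p-p^0\|^2$.

**Lemma 3.** *The function $\Psi_{j-1}+h_j\varphi_j-\Psi_j$ is a nonnegative constant.*

*Proof.* We may assume $h=h_j>0$. Write $\chi=\chi_j$, $\xi=J_Xz-\zeta_{j-1}$ and $\upsilon=J_Yw-\omega_{j-1}$.

If $T_j=B$, then
$$J_X^*e=J_X^*\zeta_{j-1}-\hat x,\qquad J_X^*f=\hat b+J_X^*\omega_{j-1}.$$
Consequently $e+\xi=J_X(z-\hat x)$ and $J_X^*(f+\upsilon)=\hat b+G^*w$.

If $T_j=A$, then
$$J_Y^*e=J_Y^*\zeta_{j-1}-\hat y,\qquad J_Y^*f=\hat a-J_Y^*\omega_{j-1}.$$
Consequently $f-\upsilon=J_Y(\hat a-w)$ and $J_Y^*(e+\xi)=Gz-\hat y$. In both cases,
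$$\varphi_j(z,w)=\langle e+\xi,f+\chi\upsilon\rangle.\tag{12}$$

Let $J$ be the isometry used in the iteration. By Lemma 2(i), the pair $(J^*e,J^*f)$ satisfies (6). Since $\|f-e\|=\|J^*(f-e)\|$ and $\|f+e\|\ge\|J^*(f+e)\|$, we obtain
$$E_j:=(1-c_j)\|f+e\|^2-(1+c_j)\|f-e\|^2\ge0.\tag{13}$$

Put $\alpha=\xi+\chi\upsilon$, $\beta=\xi-\chi\upsilon$, $\gamma=\chi\delta_{j-1}$ and $\gamma'=\chi\delta_j=\gamma+h$. Then
$$4\Psi_{j-1}=(1+\gamma)\|\alpha\|^2+(1-\gamma)\|\beta\|^2,\qquad 4\varphi_j=\|\alpha+(f+e)\|^2-\|\beta-(f-e)\|^2,$$
while (11) gives
$$4\Psi_j=(1+\gamma')\Big\|\alpha+\frac{h(f+e)}{1+\gamma'}\Big\|^2+(1-\gamma')\Big\|\beta+\frac{h(f-e)}{1-\gamma'}\Big\|^2.$$
If $\gamma'<1$, expanding the squares yields
$$\begin{aligned}\Psi_{j-1}+h\varphi_j-\Psi_j&=\frac h4\Big[\frac{1+\gamma}{1+\gamma'}\|f+e\|^2-\frac{1-\gamma}{1-\gamma'}\|f-e\|^2\Big]\\&=\frac{h\big[(1-\gamma\gamma'-h)\|f+e\|^2-(1-\gamma\gamma'+h)\|f-e\|^2\big]}{4(1-\gamma'^2)}\\&\ge\frac{h(1-\gamma\gamma')}{4(1-\gamma'^2)}\,E_j\ \ge\ 0,\end{aligned}\tag{14}$$
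where we used $h\le c_j(1-\gamma\gamma')$ from (8). If $\gamma'=1$, then $f=e$, and the first equality in (14) holds with its negative term omitted. □

**Theorem 1.** *For all admissible replies with $\varepsilon=0$, the output of Algorithm 1 satisfies $\operatorname{res}\le2Ld_0/\tau$.*

*Proof.* Summing Lemma 3 over $j$ and applying Lemma 2(ii) to each operator, we obtain for all $p$
$$0\le\Psi_n(p)\le\tfrac12\|p-p^0\|^2+\sum_jh_j\varphi_j(p)\le\tfrac12\|p-p^0\|^2+\tau\big(\varphi^B_{x,b}+\varphi^A_{y,a}\big)(p).$$
Here both clocks equal $\tau$ because the path is closed. The output pairs lie in the graphs, so Lemma 1 applies. □

**Remark 2.** Let $G=I$ and $\sigma=0$, and use the path (10). For $j<n$, the function $\Psi_j$ is constant along the directions $(u,-\chi_ju)$. By Lemma 3, so is $\Psi_0+\sum_{i\le j}h_i\varphi_i$. Differentiating shows that the $j$-th call solves
$$x+b=\tfrac1j(z^0-w^0)+\big(1-\tfrac1j\big)(y-a)\qquad\text{or}\qquad y+a=\tfrac1j(z^0+w^0)+\big(1-\tfrac1j\big)(x-b),$$
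according as $T_j=B$ or $T_j=A$. This is the Peaceman–Rachford method with an anchoring step after each reflection. The last call brings the two clocks together.

### 3.2 A parallel algorithm

**Algorithm 2.** For $k=0,\dots,n-1$, with $p^k=(z^k,w^k)$:

1. Apply Procedure 1, with tolerance $\sigma$ and weight $\theta$, to $B$ with target $(z^k,-G^*w^k)$ and to $A$ with target $(Gz^k,w^k)$. Let $(\hat x,\hat b)$ and $(\hat y,\hat a)$ be the returned pairs.
2. Set $p^{k+1}=p^k-\theta(\hat b+G^*\hat a,\ \hat y-G\hat x)$.

Output the current pairs.

**Theorem 2.** *For all admissible replies with $\varepsilon=0$, the output of Algorithm 2 satisfies $\operatorname{res}\le2Ld_0/(\theta n)$.*

*Proof.* Let $\varphi_k=\varphi^B_{\hat x,\hat b}+\varphi^A_{\hat y,\hat a}$ and
$$e=(e_B,e_A)=(z^k-\hat x,\ Gz^k-\hat y),\qquad f=(f_B,f_A)=(\hat b+G^*w^k,\ \hat a-w^k).$$
Put $m=f+e$ and $r=f-e$. Since $\nabla\varphi_k=(f_B+G^*f_A,\ Ge_B-e_A)$ and $\|G\|\le1$,
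$$\|\nabla\varphi_k\|^2\le\|e\|^2+\|f\|^2+\langle Gm_B,r_A\rangle+\langle Gr_B,m_A\rangle\le\tfrac12(\|m\|+\|r\|)^2.$$
By Lemma 2(i), the pair $(e,f)$ satisfies (6), so $\|r\|\le\kappa\|m\|$. The function $(1+t^2)/(1+t)^2$ decreases on $[0,1]$ and equals $\theta/c$ at $t=\kappa$. Hence
$$\varphi_k(p^k)=\langle e,f\rangle\ge\tfrac c4(\|m\|^2+\|r\|^2)\ge\tfrac\theta4(\|m\|+\|r\|)^2\ge\tfrac\theta2\|\nabla\varphi_k\|^2.\tag{15}$$
It follows that $\frac12\|p-p^{k+1}\|^2\le\frac12\|p-p^k\|^2+\theta\varphi_k(p)$ for all $p$. Sum over $k$, and apply Lemmas 2(ii) and 1 with $\tau=n\theta$. □

## 4 Lower complexity bounds

For pairs $P=(x,v)$ and $P'=(x',v')$, write
$$[P,P']=\langle x,v'\rangle+\langle x',v\rangle,\qquad Q(P)=[P,P]=2\langle x,v\rangle.$$
A set is monotone exactly when $Q$ is nonnegative on its differences. For $\pi,\pi'\ge0$, define the continuous, convex and positively homogeneous function
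$$K_\sigma(\pi,\pi')=\frac{\pi+\pi'-2\bar\sigma\sqrt{\pi\pi'}}{1-\sigma^2}.$$
With $\alpha_0=(\sqrt{\pi'}-\kappa\sqrt\pi)/\sqrt{1-\kappa^2}$ and $\beta_0=(\sqrt\pi-\kappa\sqrt{\pi'})/\sqrt{1-\kappa^2}$, the identities (5) give
$$\alpha_0^2+\beta_0^2=K_\sigma(\pi,\pi'),\qquad\alpha_0^2-\beta_0^2=\pi'-\pi,\qquad\frac{\kappa\alpha_0+\beta_0}{\sqrt{1-\kappa^2}}=\sqrt\pi.\tag{16}$$
In particular, $K_\sigma(\pi,\pi')\ge|\pi'-\pi|$. Also, $K_\sigma(\pi,\pi)=2\theta\pi$.

The next lemma supplies one link of the hard instance, adapted to whatever stepsize the method has chosen.

**Lemma 4.** *Let $H$ be a Euclidean plane and $\psi,\psi'>0$. Let $P=(x,v)\in H\times H$ satisfy $\|x\|=\|v\|>0$ and $Q(P)=\psi'^2-\psi^2$.*

(i) *There are linearly independent $U,V,W\in H\times H$, pairwise orthogonal for $[\cdot,\cdot]$, such that*
$$Q(U)=1,\qquad Q(V)=-1,\qquad Q(W)=0,\qquad P=\psi'U+\psi V.$$

(ii) *If $\|P\|^2\ge K_\sigma(\psi^2,\psi'^2)$ and $\lambda>0$, then $V=(x_V,v_V)$ can be chosen with $\|x_V+\lambda v_V\|=\kappa\|x_V-\lambda v_V\|$.*

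*Proof.* Use the coordinates $P_\pm=(x\pm\lambda v)/\sqrt{2\lambda}$, taking $\lambda=1$ for (i). In these coordinates, $Q(P)=\|P_+\|^2-\|P_-\|^2$. For $k\in[0,1)$, consider the pairs $V$ with
$$\|V_+\|=k/\sqrt{1-k^2},\qquad\|V_-\|=1/\sqrt{1-k^2}.$$
They satisfy $Q(V)=-1$ and form a connected set. On it, $[P,V]$ therefore takes every value of modulus at most
$$\mu(k)=\frac{k\|P_+\|+\|P_-\|}{\sqrt{1-k^2}}.$$
For (i), choose $k$ so close to $1$ that $\mu(k)\ge\psi$.

For (ii), choose $k=\kappa$. Since $\|x\|=\|v\|$,
$$\|P_+\|^2+\|P_-\|^2=\lambda^{-1}\|x\|^2+\lambda\|v\|^2\ge\|P\|^2\ge K_\sigma(\psi^2,\psi'^2).$$
Comparing with (16) gives $\|P_+\|\ge|\alpha_0|$ and $\|P_-\|\ge|\beta_0|$. Hence $\mu(\kappa)\ge\psi$.

In either case, take $V$ with $[P,V]=-\psi$ and put $U=(P-\psi V)/\psi'$. Then $Q(U)=1$ and $[U,V]=0$. The form has signature $(2,2)$, so the orthogonal complement of $U$ and $V$ has signature $(1,1)$. It contains a nonzero $W$ with $Q(W)=0$. These relations imply linear independence. □

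Consider a method with $n$ rounds, some possibly empty, and fix $\pi_0,\dots,\pi_n\in(0,1)$. The *charge* $\ell_j$ of round $j$ is the largest of the following numbers:

- $|\pi_j-\pi_{j-1}|$;
- $K_\sigma(\pi_{j-1},\pi_j)$, if the round calls $B$ with tolerance $\sigma$;
- $K_\sigma(1-\pi_{j-1},1-\pi_j)$, if the round calls $A$ with tolerance $\sigma$.

**Theorem 3.** *Suppose that $\sum_{j=1}^n\ell_j+|\pi_n-\pi_0|\le\Lambda$ on every run. For each $\eta>0$ there is a problem with $\mathcal X=\mathcal Y=\mathbb R^{6(n+1)}$, $G=LI$, $p^0=0$ and $d_0\le R$, together with admissible replies having $\varepsilon=0$, for which*
$$\operatorname{res}\ge\frac{2LR}{\Lambda+\eta}.$$
*This remains true if the output pairs are only required to lie in enlargements of $A$ and $B$, with arbitrary parameters.*

*Proof.* Put $m=n+1$, $\pi_m=\pi_0$, $\ell_m=|\pi_n-\pi_0|$ and $\varrho^2=R^2/(\Lambda+\eta)$.

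*Construction.* When the calls of round $j\le n$ have been specified, choose a plane $H_j$ orthogonal to the earlier planes and to both vectors of every reference pair used so far, including those of round $j$. After the output has been specified, choose $H_m$ orthogonal to all previous planes, all reference vectors and the four output vectors. Dimension $6m$ suffices. Let $H'$ be the orthogonal complement of all the planes.

As soon as $H_j$ is chosen, take $z_j,w_j\in H_j$ with
$$\|z_j\|^2=\|w_j\|^2=\tfrac12\varrho^2(\ell_j+\eta/m),\qquad2\langle z_j,w_j\rangle=\varrho^2(\pi_{j-1}-\pi_j).$$
This is possible because $\ell_j\ge|\pi_j-\pi_{j-1}|$. The point $(z^*,w^*)=\sum_{j=1}^m(z_j,w_j)$ has norm at most $R$.

We build both operators in the same way, from the data
$$P_j=(z_j,-w_j),\quad\psi_j=\varrho\sqrt{\pi_j}\quad\text{for }B;\qquad P_j=(z_j,w_j),\quad\psi_j=\varrho\sqrt{1-\pi_j}\quad\text{for }A.$$
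In both cases $Q(P_j)=\psi_j^2-\psi_{j-1}^2$. Lemma 4 gives $U_j,V_j,W_j$ with $P_j=\psi_jU_j+\psi_{j-1}V_j$. If the operator is called in round $j$, use part (ii) with the stepsize and tolerance of that call. Its hypothesis holds by the definition of $\ell_j$.

The graph of the operator is the affine space
$$\mathcal C=\Big\{\sum_{j=1}^m(t_jU_j+t_{j-1}V_j+s_jW_j)+(x',0):\ t_j,s_j\in\mathbb R,\ x'\in H',\ t_0+t_m=2\psi_0\Big\}.\tag{17}$$
Taking $t_j=\psi_j$, $s_j=0$ and $x'=0$ shows that $P^*:=\sum_jP_j$ belongs to $\mathcal C$. Hence $(z^*,w^*)\in S_e$ and $d_0\le R$.

*Maximal monotonicity.* On the direction space $\mathcal C_0$ of $\mathcal C$ we have $t_0=-t_m$, and therefore
$$Q=\sum_{j=1}^m(t_j^2-t_{j-1}^2)=0.$$
Thus $\mathcal C$ is monotone. Moreover, $\dim\mathcal C_0=2m+\dim H'=\dim\mathcal X$. Since $[\cdot,\cdot]$ is nondegenerate, $\mathcal C_0$ is its own orthogonal complement for this form.

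Suppose that $Q(P-P')$ is bounded below over $P'\in\mathcal C$. For $D\in\mathcal C_0$,
$$Q(P-P^*-D)=Q(P-P^*)-2[P-P^*,D].$$
So $P-P^*$ is orthogonal to $\mathcal C_0$, which means $P\in\mathcal C$. The operator is therefore maximal monotone and equals each of its enlargements.

*Replies.* Consider a call in round $k$, with stepsize $\lambda$ and reference pair $(x^\circ,v^\circ)$. For each $j$, the map $(x,v)\mapsto x+\lambda v$ is a bijection from $\operatorname{span}\{U_j,W_j\}$ onto $H_j$. Indeed, $Q\ge0$ on this span, whereas $Q<0$ at every nonzero pair with $x+\lambda v=0$.

Set $t_0=2\psi_0$. For $j=1,\dots,k-1$ in turn, choose $t_j,s_j$ so that the image of $t_jU_j+t_{j-1}V_j+s_jW_j$ under this map is the projection of $x^\circ+\lambda v^\circ$ onto $H_j$. Set $t_j=s_j=0$ for $j\ge k$. Let $x'$ be the component of $x^\circ+\lambda v^\circ$ orthogonal to $H_1,\dots,H_{k-1}$. By the choice of the planes, $x'\in H'$.

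Reply with the resulting point $(x,v)$ of (17). It involves only objects chosen by round $k$, so the construction is well defined. The component of $(x-x^\circ,v-v^\circ)$ in $H_k\times H_k$ is $t_{k-1}V_k$, and $x-x^\circ+\lambda(v-v^\circ)$ has no component outside $H_k$. Lemma 4(ii) gives
$$\|x-x^\circ+\lambda(v-v^\circ)\|\le\kappa\|x-x^\circ-\lambda(v-v^\circ)\|.$$
The reply is thus admissible.

*The residual.* An output pair $P$ belongs to $\mathcal C$ and has no component in $H_m\times H_m$. Hence $t_m=0$, $t_0=2\psi_0$ and
$$[P,P^*]=\sum_{j=1}^m(t_j\psi_j-t_{j-1}\psi_{j-1})=-2\psi_0^2.$$
Adding this identity for $B$ and for $A$ gives
$$\langle z^*,b+a\rangle+\langle w^*,y-x\rangle=-2\varrho^2.$$
By the Cauchy–Schwarz inequality, $\operatorname{res}\ge2\varrho^2/R=2R/(\Lambda+\eta)$. □

## 5 Minimax complexity

### 5.1 Sequential versus parallel processing

**Theorem 4.** *Let every call have tolerance $\sigma\in[0,1)$, and let $\theta$ be given by (3). In the setting of Definition 2, the following hold.*

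(i) *The minimax residual of methods with $n\ge1$ rounds is $\dfrac{2LR}{\theta n}$.*

(ii) *The minimax residual of sequential methods with $n\ge2$ calls, made in any adaptive order, lies between $\dfrac{2LR}{\theta n}$ and $\dfrac{2LR}{\theta(n-1)}$.*

(iii) *Let $M>N\ge1$. The minimax residual of methods with at most $N$ calls to $B$ and at most $M$ calls to $A$ is $\dfrac{LR}{\theta N}$. The same holds with $A$ and $B$ interchanged.*

*Proof.* With $\pi_j\equiv1/2$, every round has charge at most $\theta$. Theorem 3 gives the lower bounds in (i) and (ii). The upper bounds follow from Theorem 2, and from Theorem 1 with the path (10).

For (iii), take $\pi_j\equiv\pi$. The total charge is at most $2\theta N+2(1-\pi)M$, and letting $\pi\to1$ gives the lower bound. For the upper bound, use the schedule $A,B,A,\dots,B,A$ with $2N+1$ calls. The path (10) then has ascent $2N\theta$. The other case is symmetric. □

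Consequently, to guarantee $\operatorname{res}\le\rho$, exactly
$$n_\rho=\Big\lceil\frac{1+\bar\sigma}{1-\sigma^2}\cdot\frac{2LR}{\rho}\Big\rceil$$
rounds are necessary and sufficient. A method that calls both operators in every round needs $2n_\rho$ calls, while Algorithm 1 needs at most $n_\rho+1$.

### 5.2 Arbitrary schedules

We now show that the charges of Section 4 are dual to the paths of Section 3. For a fixed schedule, let
$$K_j(\pi,\pi')=\begin{cases}K_{\sigma_j}(\pi,\pi')&\text{if }T_j=B,\\K_{\sigma_j}(1-\pi,1-\pi')&\text{if }T_j=A.\end{cases}$$

**Lemma 5.** *There are $\pi_0,\dots,\pi_n\in[0,1]$ such that $\sum_{j=1}^nK_j(\pi_{j-1},\pi_j)\le\tau^*$.*

*Proof.* Put $M_j(\delta)=(\delta+c_j)/(1+c_j\delta)$, with $M_j\equiv1$ if $c_j=1$. This function is concave on $[-1,1]$, and $\delta\le M_j(\delta)\le1$. Condition (8) reads
$$\chi_j\delta_{j-1}\le\chi_j\delta_j\le M_j(\chi_j\delta_{j-1}).\tag{18}$$
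The set $\mathcal P_k$ of paths with $k$ steps is therefore compact and convex, and $\tau^A,\tau^B$ are linear on it. In particular, (9) is a convex program.

We first prove a property of paths.

(P) *If a path ends at $\delta_k<0$, then every point of $[\delta_k,0]$ is the endpoint of a path in $\mathcal P_k$ with the same ascent.*

Among the paths with that ascent and a nonpositive endpoint, take one whose endpoint is largest. Suppose this endpoint is negative, and let $i$ be the last index with $\delta_i\ge0$. Add a small positive constant to $\delta_{i+1},\dots,\delta_k$, keeping them negative. Step $i+1$ is a descent that becomes shorter, so it still satisfies (18). Each later step keeps its length, while $1-\delta_{j-1}\delta_j$ increases, so it still satisfies (8). The ascent is unchanged, which contradicts maximality. The endpoint $0$ is thus attained, and convexity gives (P). Symmetrically, a positive endpoint can be moved to $0$ without changing the descent.

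For $\pi\in[0,1]$, define
$$\Phi_k(\pi)=\max_{\mathcal P_k}\big[\pi\tau^B+(1-\pi)\tau^A\big]=\max_{\mathcal P_k}\big[\tau^A+\pi\delta_k\big].$$
Then $\Phi_0=0$. The minimax theorem for continuous convex-concave functions on compact convex sets, together with (P), gives
$$\min_{\pi\in[0,1]}\Phi_n(\pi)=\max_{\mathcal P_n}\min\{\tau^A,\tau^B\}=\tau^*.$$
It now suffices to prove that
$$\min_{\pi\in[0,1]}\big[\Phi_{k-1}(\pi)+K_k(\pi,\pi')\big]\le\Phi_k(\pi')\qquad\text{for all }\pi'\in[0,1].\tag{19}$$
Indeed, we can then take $\pi_n$ minimizing $\Phi_n$ and choose $\pi_{n-1},\dots,\pi_0$ successively.

By the symmetry $(A,B,\delta,\pi)\mapsto(B,A,-\delta,1-\pi)$, we may assume $T_k=B$. By the minimax theorem again, there is a path in $\mathcal P_{k-1}$, with endpoint $\delta$, for which the left side of (19) equals
$$\tau^A+\min_{\pi\in[0,1]}\big[\pi\delta+K_k(\pi,\pi')\big].\tag{20}$$
The bracket is quadratic in $\sqrt\pi$. Its minimum over all $\pi\ge0$ is $\pi'M_k(\delta)$, attained at
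$$\pi(\delta)=\frac{(1-c_k^2)\pi'}{(1+c_k\delta)^2},$$
where $\pi(\delta)=0$ if $c_k=1$.

If $\pi(\delta)\le1$, then (20) equals $\tau^A+\pi'M_k(\delta)$. Extending the path by $\delta_k=M_k(\delta)$ shows that this is at most $\Phi_k(\pi')$.

If $\pi(\delta)>1$, then $\delta<0$, and there is $\tilde\delta\in(\delta,0]$ with $\pi(\tilde\delta)=1$. By (P), some path in $\mathcal P_{k-1}$ has endpoint $\tilde\delta$ and the same ascent $\tau^B$. Its descent is $\tilde\tau^A=\tau^B-\tilde\delta$. Taking $\pi=1$ bounds (20) by
$$\tau^B+K_k(1,\pi')=\tilde\tau^A+\tilde\delta+K_k(1,\pi')=\tilde\tau^A+\pi'M_k(\tilde\delta)\le\Phi_k(\pi').$$
This proves (19). □

**Theorem 5.** *Fix any schedule, and let $\tau^*$ be given by (9). The minimax residual $\mathcal R$ of the sequential methods that follow this schedule, with arbitrary stepsizes and reference pairs, satisfies*
$$\frac{2LR}{\tau^*+1}\le\mathcal R\le\frac{2LR}{\tau^*}.$$

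*Proof.* Since both operators occur, $\tau^*>0$. Theorem 1 with an optimal path gives the upper bound; the replies to calls with $h_j=0$ are ignored.

For the lower bound, round $j$ has charge $K_j(\pi_{j-1},\pi_j)$, and $|\pi_n-\pi_0|\le1$. Approximate the numbers of Lemma 5 by numbers in $(0,1)$. By continuity, Theorem 3 applies with any $\Lambda>\tau^*+1$. □

**Remark 3.** For $\sigma_j=\sigma>0$, condition (8) says that a step changes $\operatorname{artanh}\delta$ by at most $\log(1/\kappa)$. Consider $N$ groups of $k$ calls to $B$ with tolerance $\sigma$, with an exact call to $A$ before, between and after the groups. One group ascends at most
$$2\tanh\Big(\frac k2\log\frac1\kappa\Big)=2\,\frac{1-\kappa^k}{1+\kappa^k},$$
and this is attained by a sweep symmetric about $0$. Hence $\tau^*=2N(1-\kappa^k)/(1+\kappa^k)$. In this schedule, $k$ consecutive inexact calls give the same $\tau^*$ as one call with $\kappa$ replaced by $\kappa^k$.

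It also follows that the inexactness of one operator need not affect the order of the number of calls to the other.

**Corollary 1.** *Let the calls to $T\in\{A,B\}$ have tolerance $\sigma_T$, with corresponding constant $\theta_T$. If a method with budgets of $N_A$ and $N_B$ calls guarantees $\operatorname{res}\le\rho$, then $N_T\ge LR/(\theta_T\rho)$ for both $T$. Algorithm 1 gives this guarantee with $N_T\le\theta_T^{-1}\lceil4LR/\rho\rceil$ for both $T$ simultaneously.*

*Proof.* The lower bounds follow from Theorem 3 with constant $\pi_j$ tending to $1$ or to $0$.

For the upper bound, let the path go from $0$ to $1/2$ and back $\lceil4LR/\rho\rceil$ times. Divide each move belonging to $T$ into
$$k_T=\lceil2/(3c_T)\rceil=\lceil(\theta_T+\theta_T^{-1})/3\rceil$$
equal steps, where $c_T=1-\sigma_T^2$. Each step has length at most $3c_T/4$, so (8) holds. If $\theta_T\ge1/2$, then $k_T=1$. Otherwise $k_T\le7/6+1/(3\theta_T)\le1/\theta_T$. The ascent is at least $2LR/\rho$, and Theorem 1 applies. □

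## 6 Replies in the enlargements

We now allow $\varepsilon>0$ in Definition 1, as in [15]. Theorem 3 applies unchanged. For the upper bounds, we use the *ergodic variant* of Procedure 1. It calls $T$ at the target $P^\circ$ itself, returns the pair received as $\hat P$, and updates the current pair by (7).

We need the transportation formula [4]. Suppose $\hat v_i\in T^{\varepsilon_i}(\hat x_i)$, and let $(x,v)$ be the average of these pairs with weights $h_i\ge0$ of sum $\tau>0$. Then $v\in T^\varepsilon(x)$, where
$$\varepsilon=\frac1\tau\sum_ih_i\big(\varepsilon_i+\langle\hat x_i-x,\hat v_i-v\rangle\big)\ge0.\tag{21}$$

**Proposition 1.** *Let $0<\sigma<1$. Use the ergodic variant either in Algorithm 1 with the path (10) and $\tau=(n-1)\theta$, or in Algorithm 2 with $\tau=n\theta$. For all admissible replies, the output satisfies $b\in B^{\varepsilon^x}(x)$, $a\in A^{\varepsilon^y}(y)$ and*
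$$\operatorname{res}\le\frac{2Ld_0}\tau,\qquad\varepsilon^x+\varepsilon^y\le\frac{25Ld_0^2}{c^2(1-\theta)\tau}.$$
*Thus the residual bounds of Theorem 4 remain valid when both replies and outputs may lie in enlargements.*

*Proof.* Let $\varepsilon_j$ be the sum of the enlargement parameters received in iteration $j$.

For Algorithm 1, inequality (6) improves (13) to $E_j\ge4\varepsilon_j$. On the path (10) we have $\gamma\gamma'\le0$, so (14) gives
$$\Psi_j\le\Psi_{j-1}+h_j(\varphi_j-\varepsilon_j).\tag{22}$$
For Algorithm 2, the inequalities in (15) hold with $\langle e,f\rangle$ replaced by $\langle e,f\rangle-\varepsilon_k$. This gives the analogue of (22), with weights $\theta$ and potentials $\frac12\|p-p^k\|^2$.

In both cases, the function $\varphi=\tau^{-1}\sum_jh_j(\varphi_j-\varepsilon_j)$ is affine and nonpositive on $S_e$. Its gradient is $(b+G^*a,y-Gx)$, and $\frac12\|p-p^0\|^2+\tau\varphi(p)\ge0$ for all $p$. Lemma 1 bounds the residual. Formula (21) gives the inclusions, together with
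$$\varepsilon^x+\varepsilon^y=-\varphi(x,a)\le\frac{\|(x,a)-p^0\|^2}{2\tau}.\tag{23}$$

It remains to bound the right side. Let $p^*=(z^*,w^*)$ be the point of $S_e$ nearest to $p^0$, and put $D=d_0/\sqrt{1-\theta}$. For Algorithm 1, (22) gives $\Psi_j(p^*)\le d_0^2/2$. Since $|\delta_j|\le\theta$, the vectors in (12), evaluated at $p^*$, satisfy $\|(\xi,\upsilon)\|\le D$. Write $\nu=\|(e,f)\|$. From $E_j\ge4\varepsilon_j$, (12) and $\varphi_j(p^*)\le\varepsilon_j$,
$$\tfrac c2\nu^2\le\langle e,f\rangle-\varepsilon_j\le D\nu+\tfrac12D^2.$$
Hence $\nu\le3D/c$, and therefore $\|\hat x-z^*\|\le4D/c$ and $\|\hat a-w^*\|\le4D/c$ in the respective iterations. For Algorithm 2, the same calculation applies to each of the two cuts, because $\|p^k-p^*\|\le d_0\le D$ and $\|G\|\le1$.

Averaging gives $\|(x,a)-p^0\|\le d_0+4\sqrt2D/c\le7D/c$. Substitution in (23) completes the proof. □

## References

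[1] Alotaibi, A., Combettes, P.L., Shahzad, N.: Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn–Tucker set. SIAM J. Optim. 24(4), 2076–2095 (2014)

[2] Alves, M.M., Geremia, M., Marcavillaca, R.T.: A relative-error inertial-relaxed inexact projective splitting algorithm. J. Convex Anal., accepted (2023)

[3] Burachik, R.S., Iusem, A.N., Svaiter, B.F.: Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. 5(2), 159–180 (1997)

[4] Burachik, R.S., Svaiter, B.F.: ε-enlargements of maximal monotone operators in Banach spaces. Set-Valued Anal. 7(2), 117–132 (1999)

[5] Cutkosky, A.: Anytime online-to-batch, optimism and acceleration. Proceedings of ICML (2019)

[6] Eckstein, J., Svaiter, B.F.: A family of projective splitting methods for the sum of two maximal monotone operators. Math. Program. 111, 173–199 (2008)

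[7] Eckstein, J., Svaiter, B.F.: General projective splitting methods for sums of maximal monotone operators. SIAM J. Control Optim. 48(2), 787–811 (2009)

[8] Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. 73, 957–961 (1967)

[9] Jiang, R., Yoon, T.: Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212 (2026)

[10] Johnstone, P.R., Eckstein, J.: Projective splitting with forward steps. Math. Program. 191, 631–670 (2022)

[11] Kim, D.: Accelerated proximal point method for maximally monotone operators. Math. Program. 190, 57–87 (2021)

[12] Lee, S., Kim, D.: Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. Advances in Neural Information Processing Systems 34 (2021)

[13] Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. 15, 405–418 (2021)

[14] Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16(6), 964–979 (1979)

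[15] Machado, M.P.: An inertial projective splitting method for the sum of two maximal monotone operators. Manuscript

[16] Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)

[17] Nesterov, Y.: Primal-dual subgradient methods for convex problems. Math. Program. 120, 221–259 (2009)

[18] O'Connor, D., Vandenberghe, L.: On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. Math. Program. 179, 85–108 (2020)

[19] Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. Proceedings of ICML (2022)

[20] Solodov, M.V., Svaiter, B.F.: A unified framework for some inexact proximal point algorithms. Numer. Funct. Anal. Optim. 22(7–8), 1013–1035 (2001)

[21] Sun, D., Yuan, Y., Zhang, G., Zhao, X.: Accelerating preconditioned ADMM via degenerate proximal point mappings. SIAM J. Optim. 35 (2025)

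[22] Yang, L., Lan, H., Hou, D., Liang, L., Toh, K.-C.: An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742 (2026)

[23] An exchange law and the cost of unknown angles for Douglas–Rachford projection oracles. arXiv:2612.48343
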